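\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,shuffle}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tl}{\mathtt{0}}
\newcommand{\Cg}{\mathscr{C}^{\alpha}_g}
\newcommand{\Ch}{\widehat{\mathscr{C}}^{\alpha}_g}
\newcommand{\La}{\Lambda^{\alpha}_T}
\newcommand{\Ls}{L^{\lambda}_{\mathrm{sig}}}
\newcommand{\vertiii}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof of global approximation\\ with robust signatures}
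\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayer, Pelizzari and Schoenmakers base their signature methods for optimal stopping on a global approximation theorem: on the space of stopped, time-augmented geometric H\"older rough paths, linear functionals of the robust signature are dense in $L^p$ for $1\le p<\infty$. We give a short proof. Polynomial approximation on finite-dimensional cubes shows that the indicator of any compact set of paths is a bounded pointwise limit of such functionals, and inner regularity then gives the theorem. No Stone--Weierstrass theorem on path space, monotone class argument, weight function or tail estimate is needed. The proof covers every H\"older exponent in $(0,1)$ and every measure induced by a finite Borel measure on pairs of a time and a path.
\end{abstract}

\section{Introduction}

In models with memory, such as rough volatility models, the continuation value and the hedge of an American option depend on the whole past of the state process. To compute them by regression, one needs basis functions on path space. The \emph{signature}, the sequence of iterated integrals of a path, supplies such functions. It was used for optimal execution by Kalsi et al.~\cite{KLP} and for optimal stopping by Bayer et al.~\cite{BHRS}. The classical universality theorem for signatures concerns compact sets of paths, whereas the analysis of a regression method calls for approximation in $L^2$ on the whole space.

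Bayer et al.~\cite[Theorem 2.7]{BPS} obtain such a global result for the \emph{robust signature} $S$, a bounded normalization of the signature due to Chevyrev and Oberhauser~\cite{CO}. Let $\mu$ be a finite measure on time-augmented geometric $\alpha$-H\"older rough paths. Assume that $1/\alpha\notin\mathbb{N}$ and that $\mu$ is carried by geometric $\beta$-H\"older rough paths whenever $\alpha<\beta<1/\lfloor 1/\alpha\rfloor$. Their theorem says that, for $1\le p<\infty$, every $p$-integrable functional $f$ of the stopped path satisfies
\begin{equation}\label{eq:intro}
\inf_{\ell}\int\!\!\int_0^T\big|f(\x|_{[0,t]})-\langle S(\x|_{[0,t]}),\ell\rangle\big|^p\,dt\,\mu(d\x)=0,
\end{equation}
where $\ell$ runs over finite linear combinations of words.

Three routes to results of this kind are in use. First, the proof in \cite{BPS} passes to continuous $f$ by the theorems of Lusin and Tietze. It then builds a weight function from a compact embedding of H\"older spaces and applies the Stone--Weierstrass theorem of Giles~\cite{Giles} for the strict topology. Secondly, Schell and Alaifari~\cite{SA} treat paths of bounded variation by showing that robust signature functionals generate the Borel $\sigma$-algebra and applying a monotone class argument; see also the account in Ceylan and Pr\"omel~\cite[Remark 3.14]{CP}. The third route is the most elementary one we know of, and the closest to ours. Chevyrev et al.~\cite[Lemmas 2.5 and 2.6]{CFLLOT} consider a unital, point-separating algebra of bounded continuous functions on a complete metric space with a Radon probability measure. They reduce to continuous $f$ and apply the Stone--Weierstrass theorem on a compact set of almost full measure. The approximant $g$ may be large outside this set. They therefore replace it by $ge^{-\delta g^2}$, balance $\delta$ against the remaining mass, and return to the algebra through a power series. Compare also Savar\'e~\cite[Lemma 2.27]{Savare}. For the signature without normalization, where growth or moment conditions enter, see Cuchiero et al.~\cite{CST} and \cite{CP,CFLLOT}.

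The proof given here rests on one formula. If $S_n$ denotes the robust signature truncated at level $n$, then for every non-empty compact set $K$ of stopped paths,
\begin{equation}\label{eq:key}
1_K(\x)=\lim_{n\to\infty}\Big(1-n\dist\big(S_n(\x),S_n(K)\big)\Big)^+\qquad\text{for all }\x.
\end{equation}
The $n$-th term is a Lipschitz function of finitely many bounded coordinates. A polynomial in these coordinates therefore approximates it uniformly on the \emph{entire} path space, and there is no exceptional set on which the approximant has to be repaired. Since indicators of compact sets span a dense subspace of $L^p$, this proves \eqref{eq:intro}. We need neither a metric on the space of stopped paths nor the two assumptions on $\alpha$ and $\beta$; see Theorem~\ref{thm:main}.

Our contribution is this shorter argument. The $L^p$-density of suitable algebras of bounded functions is classical, see Farrell~\cite{Farrell}, and the two assumptions could also be removed by the third route. The ingredients of \eqref{eq:key} are known separately. The cut-off $(1-n\dist)^+$ is a textbook device, see Billingsley~\cite[Section 1]{Bil}, and it is used in \cite[Lemma 2.5]{CFLLOT} with the metric of the underlying space. Separating compact sets by finitely many signature coordinates appears in Boedihardjo et al.~\cite[Lemmas 4.4 and 4.5]{BGLY}. For the injectivity of the signature, which \cite{BPS} takes from the uniqueness theorem of \cite{BGLY}, we use a known moment argument; see Cuchiero et al.~\cite{CGS,CST}.

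Section~\ref{sec:global} contains the proof, and Section~\ref{sec:stopping} records what it gives for optimal stopping. Appendix~\ref{app} proves injectivity under a wider reading of ``time-augmented''. No result of \cite{BPS} is used.

\subsection{Notation}\label{sec:notation}

Fix $T>0$, $d\ge1$ and $\alpha\in(0,1)$, and put $N=\lfloor1/\alpha\rfloor$. Words are formed from the letters $\tl,\mathtt{1},\dots,\mathtt{d}$, where $\tl$ stands for time. We write $|w|$ for the length of a word, $\mathcal{W}$ for the linear span of all words, and $\shuffle$ for the shuffle product. An element $\mathbf{a}$ of $T((\R^{d+1}))=\prod_{k\ge0}(\R^{d+1})^{\otimes k}$ has levels $\mathbf{a}^{(k)}$ and coordinates $\langle\mathbf{a},w\rangle$, and the pairing extends linearly to $\mathcal{W}$. Set
\[
\|\mathbf{a}\|^2=\sum_w\langle\mathbf{a},w\rangle^2,\qquad
\mathbf{T}_1=\{\mathbf{a}:\langle\mathbf{a},\emptyset\rangle=1,\ \|\mathbf{a}\|<\infty\}.
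\]

The space $\Cg([0,t])$ of geometric $\alpha$-H\"older rough paths is the closure of the $N$-step signatures (``lifts'') of Lipschitz paths $[0,t]\to\R^{d+1}$ for the distance $\vertiii{\x-\y}_\alpha$, where
\[
\vertiii{\x}_\alpha=\max_{1\le k\le N}\ \sup_{0\le s<u\le t}\bigg(\frac{\|\x^{(k)}_{s,u}\|}{|u-s|^{k\alpha}}\bigg)^{1/k}.
\]
We let $\Ch([0,t])$ be the closure of the lifts of the paths $s\mapsto(s,x_s)$ with $x$ Lipschitz, and omit the interval when $t=T$. This is how the space is used in \cite[Remark 2.2]{BPS}. The definition in \cite[Section 1.1]{BPS} can also be read as the possibly larger space
\begin{equation}\label{eq:wide}
\{\x\in\Cg([0,t]):\langle\x_{0,s},\tl\rangle=s\text{ for all }s\le t\}.
\end{equation}
All statements below hold under either reading. The choice affects only the proof of Lemma~\ref{lem:unique}.

Apart from the Weierstrass theorem on a cube, the proof in Section~\ref{sec:global} quotes the following textbook facts.
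\begin{itemize}
\item[(F1)] The space $\Cg$ is Polish, see Friz and Victoir~\cite[Chapter 8]{FV}. Hence so is its closed subset $\Ch$.
\item[(F2)] (Lyons' extension theorem, see Lyons et al.~\cite[Theorems 3.7 and 3.10]{LCL}.) Each $\x\in\Cg$ extends to a signature $\x^{<\infty}_{s,u}\in T((\R^{d+1}))$. It depends only on $\x|_{[s,u]}$, satisfies Chen's relation $\x^{<\infty}_{s,u}=\x^{<\infty}_{s,r}\otimes\x^{<\infty}_{r,u}$, and consists of the usual iterated integrals when $\x$ is the lift of a Lipschitz path. Every level is continuous in $(s,u,\x)$, and
\[
\|\x^{(k)}_{s,u}\|\le \frac{C^k|u-s|^{k\alpha}}{\Gamma(1+k\alpha)},\qquad k\ge1,
\]
with $C$ uniform on $\vertiii{\cdot}_\alpha$-bounded sets. By continuity, $\mathbf{a}=\x^{<\infty}_{s,u}$ inherits from Lipschitz paths the shuffle identity $\langle\mathbf{a},v\rangle\langle\mathbf{a},w\rangle=\langle\mathbf{a},v\shuffle w\rangle$.
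\item[(F3)] (Inner regularity, see \cite[Theorems 1.1 and 1.3]{Bil}.) For a finite Borel measure on a Polish space, the measure of a Borel set is the supremum of the measures of its compact subsets.
\end{itemize}

\section{Global approximation on stopped rough paths}\label{sec:global}

We first recall the two objects in the theorem, stopped rough paths and their robust signatures, and verify their basic properties. The approximation argument is in Section~\ref{sec:Lp}.

\subsection{Stopped rough paths and their signatures}

\begin{definition}
Let $\La$ be the disjoint union of the spaces $\Ch([0,t])$, $0\le t\le T$. It carries the final topology of the restriction map
\[
\phi:[0,T]\times\Ch\to\La,\qquad\phi(t,\x)=\x|_{[0,t]}.
\]
For a Borel measure $\nu$ on $[0,T]\times\Ch$, we write $\widehat\nu=\nu\circ\phi^{-1}$.
\end{definition}

Thus $\phi$ is continuous, and a map $F$ on $\La$ is continuous as soon as $F\circ\phi$ is. We use nothing else about this topology.

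\begin{lemma}\label{lem:unique}
Let $\x\in\Ch([0,t])$ and $\y\in\Ch([0,t'])$. If $\x^{<\infty}_{0,t}=\y^{<\infty}_{0,t'}$, then $t=t'$ and $\x=\y$.
\end{lemma}

\begin{proof}
The coordinate $\tl$ gives $t=t'$. Appending the letter $\tl$ to a word $w$ means integrating in time. Doing so $k+1$ times gives
\begin{equation}\label{eq:moments}
\langle\x^{<\infty}_{0,t},w\tl^{k+1}\rangle=\int_0^t\frac{(t-s)^k}{k!}\,\langle\x^{<\infty}_{0,s},w\rangle\,ds,\qquad k\ge0,
\end{equation}
first for time-augmented Lipschitz paths, and then for their limits by (F2). So for $|w|\le N$, the continuous function $s\mapsto\langle\x_{0,s}-\y_{0,s},w\rangle$ is orthogonal to all polynomials on $[0,t]$. It vanishes by the Weierstrass theorem, and Chen's relation gives $\x=\y$. For the space \eqref{eq:wide}, see Appendix~\ref{app}.
\end{proof}

\subsection{The robust signature}

Following Chevyrev and Oberhauser~\cite{CO}, a \emph{tensor normalization} is a continuous injection $\lambda:\mathbf{T}_1\to\{\mathbf{a}\in\mathbf{T}_1:\|\mathbf{a}\|\le R\}$, for some $R>0$, of the form
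\[
\langle\lambda(\mathbf{a}),w\rangle=\Psi(\mathbf{a})^{|w|}\langle\mathbf{a},w\rangle,\qquad\Psi:\mathbf{T}_1\to(0,\infty).
\]
We fix any such $\lambda$. The robust signature of $\x\in\Ch([0,t])$ and the space of its linear functionals on $\La$ are
\[
S(\x)=\lambda(\x^{<\infty}_{0,t}),\qquad\Ls=\{\langle S(\cdot),\ell\rangle:\ell\in\mathcal{W}\}.
\]
Let $S_n=(\langle S,w\rangle)_{|w|\le n}$. This map takes values in the cube $[-R,R]^{D_n}$, where $D_n$ is the number of words of length at most $n$. Distances in the cube are Euclidean.

\begin{lemma}\label{lem:robust}
The map $S:\La\to\mathbf{T}_1$ is continuous and injective. Moreover, $P\circ S_n\in\Ls$ for every polynomial $P$ in $D_n$ variables.
\end{lemma}

\begin{proof}
By (F2), the levels of $\x^{<\infty}_{0,t}$ are continuous in $(t,\x)$ and their sum converges locally uniformly for $\|\cdot\|$. As $\lambda$ is continuous, so are $S\circ\phi$ and $S$. Injectivity follows from Lemma~\ref{lem:unique} and the injectivity of $\lambda$. All words in $v\shuffle w$ have length $|v|+|w|$, so the shuffle identity survives normalization:
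$\langle S,v\rangle\langle S,w\rangle=\langle S,v\shuffle w\rangle$. Together with $\langle S,\emptyset\rangle=1$, this gives the last claim.
\end{proof}

\subsection{Approximation in \texorpdfstring{$L^p$}{Lp}}\label{sec:Lp}

The main result reads as follows. The case $\nu=dt\otimes\mu$ contains \cite[Theorem 2.7]{BPS}, and of Assumption 2.6 there it retains only the finiteness of $\mu$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, let $\nu$ be a finite Borel measure on $[0,T]\times\Ch$, and let $1\le p<\infty$. Then $\Ls$ is dense in $L^p(\La,\widehat\nu)$.
\end{theorem}

We first note the form in which the theorem is applied. Let $\X$ be a random element of $\Ch$. Let $\mathcal{F}_t$ be generated by $(\X_{0,s})_{s\le t}$ and the null sets, and let $\mathbb{H}^2$ be the space of progressive processes $A$ with $\|A\|^2_{\mathbb{H}^2}=E[\int_0^TA_t^2\,dt]<\infty$.

\begin{corollary}\label{cor:process}
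\textup{(i)} For each $s\in[0,T]$, every element of $L^2(\mathcal{F}_s)$ is an $L^2$-limit of random variables $\langle S(\X|_{[0,s]}),\ell_n\rangle$ with $\ell_n\in\mathcal{W}$.

\textup{(ii)} Every element of $\mathbb{H}^2$ is an $\mathbb{H}^2$-limit of processes $t\mapsto\langle S(\X|_{[0,t]}),\ell_n\rangle$ with $\ell_n\in\mathcal{W}$.
\end{corollary}

\begin{proof}
The variables $\xi=G(\X_{0,r_1},\dots,\X_{0,r_k})$, with $r_i\le s$ and $G$ bounded and Borel, are dense in $L^2(\mathcal{F}_s)$. Elementary processes are dense in $\mathbb{H}^2$, see Karatzas and Shreve~\cite[Section 3.2]{KS}, so the processes $1_{(s,u]}(t)\,\xi$ span a dense subspace of $\mathbb{H}^2$. For each $r$, the map $\x|_{[0,t]}\mapsto(t,\x_{0,r\wedge t})$ is continuous on $\La$. Hence $\xi$ is a bounded Borel function of $\X|_{[0,s]}$, and $1_{(s,u]}(t)\,\xi$ is one of $\X|_{[0,t]}$. Apply Theorem~\ref{thm:main} with $\nu=\delta_s\otimes\mu$ for (i) and with $\nu=dt\otimes\mu$ for (ii), where $\mu$ is the law of $\X$.
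\end{proof}

The theorem rests on the following lemma, which involves no measure.

\begin{lemma}\label{lem:key}
For every compact $K\subseteq\La$ there are $g_n\in\Ls$ such that $|g_n|\le2$ and $g_n\to1_K$ pointwise on $\La$.
\end{lemma}

\begin{proof}
We may assume $K\neq\emptyset$. Put $h_n(z)=(1-n\dist(z,S_n(K)))^+$. By the Weierstrass theorem, there is a polynomial $P_n$ with $|P_n-h_n|\le1/n$ on $[-R,R]^{D_n}$. Then $g_n=P_n\circ S_n$ lies in $\Ls$ by Lemma~\ref{lem:robust}, and $|g_n|\le2$. It remains to check that $h_n(S_n(\x))\to1_K(\x)$, which is \eqref{eq:key}.

If $\x\in K$, then $h_n(S_n(\x))=1$ for all $n$. If $\x\notin K$, the open sets $\{\y:S_n(\y)\ne S_n(\x)\}$ increase with $n$, and they cover $K$ because $S$ is injective. So one of them, say the $m$-th, contains $K$. As $S_m(K)$ is compact, $\delta=\dist(S_m(\x),S_m(K))$ is positive. Adding coordinates can only increase distances, so $h_n(S_n(\x))=0$ for all $n\ge\max(m,1/\delta)$.
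\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the closure of the linear space $\Ls$ in $L^p(\La,\widehat\nu)$. By Lemma~\ref{lem:key} and dominated convergence, every compact $K\subseteq\La$ is Borel and has $1_K\in V$.

Let $B\subseteq\La$ be Borel and $\epsilon>0$. By (F1) and (F3), there is a compact $C\subseteq\phi^{-1}(B)$ with $\nu(\phi^{-1}(B)\setminus C)<\epsilon$. Then $K=\phi(C)$ is a compact subset of $B$, and
\[
\|1_B-1_K\|_{L^p}^p=\widehat\nu(B\setminus K)\le\nu(\phi^{-1}(B)\setminus C)<\epsilon.
\]
Hence $1_B\in V$. Simple functions are dense, so $V=L^p(\La,\widehat\nu)$.
\end{proof}

\begin{remark}
Bernstein's classical construction makes the polynomials in Lemma~\ref{lem:key} explicit. For $z\in[-R,R]^{D_n}$, let $\bar\zeta$ be the average of $M$ independent random vectors in $\{-R,R\}^{D_n}$, each with independent coordinates and mean $z$. Then $P_n(z)=E[h_n(\bar\zeta)]$ is a polynomial in $z$. Since $h_n$ is $n$-Lipschitz,
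\[
|P_n(z)-h_n(z)|\le n\,E\|\bar\zeta-z\|\le nR\sqrt{D_n/M},
\]
which is at most $1/n$ for $M\ge n^4R^2D_n$. This variance bound is all the approximation theory that the lemma requires.
\end{remark}

\section{Consequences for optimal stopping}\label{sec:stopping}

The primal method of \cite{BPS} regresses continuation values on the robust signature at fixed exercise dates. A single date is a null set for $dt\otimes\mu$, so it is useful that Theorem~\ref{thm:main} allows $\nu=\delta_s\otimes\mu$. Corollary~\ref{cor:process}\,(i) is the density statement needed for this regression.

The dual method minimizes over martingales, following Rogers~\cite{Rogers}. Here Corollary~\ref{cor:process}\,(ii) applies, by the same argument as in \cite[Theorem 3.7]{BPS}. Write $\mathcal{M}_0^2$ for the square-integrable martingales starting at zero.

\begin{proposition}
Suppose that $(\mathcal{F}_t)$ is the augmented filtration of an $m$-dimensional Brownian motion $W$. For $\ell\in\mathcal{W}^m$, set
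\[
M^\ell_t=\sum_{i=1}^m\int_0^t\langle S(\X|_{[0,s]}),\ell^i\rangle\,dW^i_s.
\]
Then $\inf_\ell E[\sup_{t\le T}|M_t-M_t^\ell|^2]=0$ for every $M\in\mathcal{M}^2_0$. Consequently, for every right-continuous adapted process $Z$ with $\sup_{t\le T}|Z_t|\in L^2$,
\[
\inf_{M\in\mathcal{M}^2_0}E\Big[\sup_{t\le T}(Z_t-M_t)\Big]=\inf_{\ell\in\mathcal{W}^m}E\Big[\sup_{t\le T}(Z_t-M^\ell_t)\Big].
\]
\end{proposition}

\begin{proof}
The integrands of $M^\ell$ are bounded, continuous and adapted, so $M^\ell\in\mathcal{M}^2_0$. By martingale representation, $M=\sum_i\int A^i\,dW^i$ with $A^i\in\mathbb{H}^2$. Doob's inequality and the It\^o isometry give
\[
E\Big[\sup_{t\le T}|M_t-M^\ell_t|^2\Big]\le4\sum_{i=1}^m\big\|A^i-\langle S(\X|_{[0,\cdot]}),\ell^i\rangle\big\|_{\mathbb{H}^2}^2,
\]
and Corollary~\ref{cor:process}\,(ii) makes the right-hand side arbitrarily small. Replacing $M$ by $M^\ell$ changes $E[\sup_t(Z_t-M_t)]$ by at most $E[\sup_t|M_t-M^\ell_t|]$, which gives the second claim.
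\end{proof}

\appendix
\section{Technical details for Section~\ref{sec:global}}\label{app}

This appendix is needed only if $\Ch$ is read as the space \eqref{eq:wide}. There the identity \eqref{eq:moments} can fail. For $\alpha<1/2$, the rough path
\[
\x_{s,u}=\exp\big((u-s)(e_0+e_0\otimes e_1-e_1\otimes e_0)\big)
\]
lies over the path $s\mapsto(s,0)$, yet $\langle\x_{0,t},\mathtt{10}\rangle=-t$. One could obtain Lemma~\ref{lem:unique} from the uniqueness theorem of \cite{BGLY}, as is done in \cite{BPS}. We give a direct proof instead. It specializes the one-form argument of \cite[Lemmas 4.1, 4.2 and 4.6]{BGLY}, which the time coordinate reduces to planar curves.

We quote the basic bound of rough integration, see \cite[Section 10.6]{FV}.
\begin{itemize}
\item[(F4)] Let $\gamma=(\gamma^0,\gamma^1):[0,t]\to\R^2$, $t\le T$, be a Lipschitz path whose lift has $\vertiii{\cdot}_\alpha\le M$. Then for smooth, compactly supported $F:\R^2\to\R$,
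\[
\Big|\int_0^tF(\gamma_s)\,d\gamma^0_s\Big|\le C(\alpha,T,M)\,\|F\|_{C^N}.
\]
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:unique} for the space \eqref{eq:wide}]
As before, $t=t'$. Suppose $\x\ne\y$. By Chen's relation and continuity, there are $r\in(0,t)$ and a word $w$ with $1\le|w|\le N$ such that $\langle\x_{0,r},w\rangle\ne\langle\y_{0,r},w\rangle$. Let $\x^n$ and $\y^n$ be the signatures of Lipschitz paths whose lifts converge to $\x$ and $\y$. Define the planar curves
\[
\gamma^n_s=\big(\langle\x^n_{0,s},\tl\rangle,\langle\x^n_{0,s},w\rangle\big),\qquad
\eta^n_s=\big(\langle\y^n_{0,s},\tl\rangle,\langle\y^n_{0,s},w\rangle\big).
\]
They converge uniformly to $(s,\langle\x_{0,s},w\rangle)$ and $(s,\langle\y_{0,s},w\rangle)$. For smooth $F:\R^2\to\R$, put
\[
I_n(F)=\int_0^tF(\gamma^n_s)\,d\gamma^{n,0}_s-\int_0^tF(\eta^n_s)\,d\eta^{n,0}_s.
\]

We claim that $I_n(F)\to0$. If $F$ is a polynomial, the shuffle identity gives an $\ell\in\mathcal{W}$, independent of $n$, with $I_n(F)=\langle\x^n_{0,t}-\y^n_{0,t},\ell\tl\rangle$. This tends to $0$ by (F2), because the signatures of $\x$ and $\y$ agree.

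To reach all smooth $F$, we bound the lifts of $\gamma^n$ and $\eta^n$. Fix $s$. By Chen's relation, each component of $u\mapsto\gamma^n_u-\gamma^n_s$ is a linear combination of the functions $u\mapsto\langle\x^n_{s,u},v\rangle$, $1\le|v|\le N$, with coefficients bounded uniformly in $n$ and $s$. For words $a,b$ and a letter $i$,
\[
\int_s^u\langle\x^n_{s,\tau},a\rangle\,d\langle\x^n_{s,\tau},bi\rangle=\langle\x^n_{s,u},(a\shuffle b)i\rangle.
\]
So for $k\le N$, each $k$-fold iterated integral of $\gamma^n$ over $[s,u]$ is a combination, with uniformly bounded coefficients, of terms $\langle\x^n_{s,u},v\rangle$ with $k\le|v|\le kN$. By (F2) it is $O(|u-s|^{k\alpha})$, uniformly in $n$, and the same holds for $\eta^n$. Multiply $F$ by a fixed smooth cut-off that equals $1$ on all the curves and is supported in a closed square $Q$. Then (F4) gives $\sup_n|I_n(F)|\le C\|F\|_{C^N(Q)}$. Polynomials approximate every smooth function in $C^N(Q)$, so the claim follows.

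Now choose a smooth $\chi:\R\to\R$ that equals $1$ on an open interval $U_1\ni\langle\x_{0,r},w\rangle$ and $0$ on an open interval $U_0\ni\langle\y_{0,r},w\rangle$. Choose $\epsilon>0$ such that $J=[r-2\epsilon,r+2\epsilon]\subset(0,t)$ and
\[
\langle\x_{0,s},w\rangle\in U_1,\qquad\langle\y_{0,s},w\rangle\in U_0\qquad\text{for }s\in J.
\]
Let $g$ be smooth, with $g=0$ on $(-\infty,r-\epsilon]$ and $g=1$ on $[r+\epsilon,\infty)$, and set $F(z_0,z_1)=g'(z_0)\chi(z_1)$. For large $n$, uniform convergence gives $g'(\gamma^{n,0}_s)=g'(\eta^{n,0}_s)=0$ for $s\notin J$, while $\chi(\gamma^{n,1}_s)=1$ and $\chi(\eta^{n,1}_s)=0$ for $s\in J$. Hence, for large $n$,
\[
I_n(F)=\int_0^tg'(\gamma^{n,0}_s)\,d\gamma^{n,0}_s=g(\gamma^{n,0}_t)-g(0)=1,
\]
which contradicts the claim.
\end{proof}

\end{document}
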